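# SEMIGROUP AND BICLIQUE LOWER BOUNDS FOR THE DENSITY STEP OF DENSITY-BASED CLUSTERING

Claude

*Autonomous unpublished manuscript*

Density-based clustering algorithms usually begin by summing the weights in the neighborhood of each of $n$ points in $\mathbb{R}^d$. Chen, Smid, and Xu gave such algorithms for the Euclidean, $\epsilon$-fuzzy, and regular $k$-gon distance functions. In this paper, we prove lower bounds for this step in fixed dimension, on sufficiently large inputs. For $d\ge4$ and any $\nu>0$, a subtraction-free algorithm that forms the sums for arbitrary weights needs $\Omega(n^{2-4/(d+1)-\nu})$ additions in the Euclidean case, and $\Omega(n(1/\epsilon)^{(d-3)/2-\nu})$ additions in the fuzzy case. These bounds are off-line and assume nothing about the shape or depth of the partial sums. For algorithms based on biclique covers, the optimal exponent of $1/\epsilon$ is $(d-1)/2$, the factor $k$ is necessary for the regular $k$-gon, and the worst-case exponent of $k$ for $k$-facet polytopes is $\lfloor d/2\rfloor$. We also reduce 3SUM to planar clustering with signed weights when the polygon is part of the input.

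*Keywords*: Density-based clustering; lower bounds; off-line range search; semigroup model; biclique covers; convex distance functions.

## 1. Introduction

Density-based clustering (DBC) groups spatial data around the places where points are crowded. The input is a set $S$ of $n$ points in $\mathbb{R}^d$, with $d$ constant, a radius $\delta$, and a threshold $\tau$. Write $N(q)$ for the set of points of $S$ within distance $\delta$ of $q$. A point $q\in S$ is *dense* if $|N(q)|\ge\tau$. In the *weighted* problem, each point has a real weight, and the total weight of $N(q)$ replaces its size. Clusters are formed by merging overlapping neighborhoods of dense points. We call the computation of all $n$ totals the *density step*, and we scale so that $\delta=1$.

Chen, Smid, and Xu [11] gave three algorithms, and noted that they extend to weights. The first takes $O(n^{2-2/(d+2)}\mathrm{polylog}(n))$ time for the Euclidean metric. The second takes $O(kn\log n)$ time in the plane when the unit ball is a regular $k$-gon. The third takes $O(n\log n+n(1/\epsilon)^{d-1})$ time for *$\epsilon$-fuzzy* neighborhoods [3]. Such a neighborhood must contain the points at distance less than $1-\epsilon$, must omit those at distance more than $1+\epsilon$, and is otherwise chosen by the algorithm. They also suggested replacing the ball by a $k$-facet polytope in higher dimensions. Faster algorithms are known for constant $\tau$ and unit weights [5,15].

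Lower bounds for the density step are bounds for *off-line* range searching, since all queries are known in advance. Chazelle [9] showed that $n$ simplex queries need $n^{2-2/(d+1)}/\mathrm{polylog}(n)$ semigroup operations. His ranges are thin slabs. Simulating slabs by half-spaces or balls squares the dimension, and gives only $n^{2-\Theta(1/\sqrt d)}$. This is the best bound we know of for balls when $d$ is large. The bounds for half-spaces [4,6] and fuzzy balls [2] are on-line: their queries are chosen after the stored sums are fixed, so they do not apply here. Biclique covers underlie Erickson's $\Omega(n^{4/3})$ bound for Hopcroft's problem [13], and unit disk graphs can need covers of that size [7]. Incidences with polytopes having a constant number of facet directions are studied in [8]. We know of no earlier lower bound on the dependence on $k$.

Our results are listed below. The two models are defined in Section 2, $\nu>0$ is any constant, and $n$ is at least a suitable polynomial in $1/\epsilon$ or $k$.

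- For $d\ge4$, the Euclidean density step needs $\Omega(n^{2-4/(d+1)-\nu})$ additions.
- For $d\ge4$, the fuzzy density step needs $\Omega(n(1/\epsilon)^{(d-3)/2-\nu})$ additions. For $d\geq 2$, it needs biclique covers of size $\Omega(n(1/\epsilon)^{(d-1)/2-\nu})$. The exponent $(d-1)/2$ is attainable in both models.
- A product of $\lfloor d/2\rfloor$ regular $k$-gons needs covers of size $\Omega(k^{\lfloor d/2\rfloor}n)$, which is tight up to logarithms. For $d\ge4$, some polytope with $O(k)$ facets needs $\Omega(k^{\lfloor d/2\rfloor-1}n)$ additions.
- An $O(k^\alpha n\,\mathrm{polylog}(n))$ time algorithm for planar DBC with signed weights and arbitrary symmetric convex $k$-gons would solve 3SUM on $N$ integers in $O(N^{(5+\alpha)/3}\mathrm{polylog}(N))$ expected time.

The bounds on additions for balls are our main contribution. They show that, without subtraction, the best exponent for the Euclidean density step is $2-\Theta(1/d)$, and that the exponent of $1/\epsilon$ in [11] can be roughly halved but no more. The first three items do not cover algorithms that subtract, or that find the clusters without forming the sums (for example, by sampling). The last item concerns unrestricted algorithms.

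Section 2 describes the models and the main ideas. Section 3 treats balls, Section 4 treats polytopes, and Section 5 gives the reduction from 3SUM.

## 2. Models and Main Ideas

An *addition program* starts with the singletons of $S$. Each step forms the union of two disjoint sets that are already available, and every $N(q)$ must eventually appear. The cost is the number of steps. This is the off-line semigroup model over $(\mathbb{R},+)$: a sequence of additions that is correct for all weights cannot count a point twice in any value that feeds an output. The program may depend on $S$ in any way.

A *biclique cover* is a family of pairs $(A_i,B_i)$ of subsets of $S$ with
$$\bigcup_i A_i\times B_i=\{(p,q):p\in N(q)\}.$$
Its size is $\sum_i(|A_i|+|B_i|)$. A range search structure based on canonical subsets gives a cover, in which $B_i$ lists the queries that use $A_i$.

The half-space structures and BBD trees used for the density step in [11] fit both models. The $k$-gon algorithm of [11] subtracts, but the following routine extension of it does not. For a polytope $K$ with the origin in its interior, we put $N(q)=S\cap(K+q)$.

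**Lemma 1.** *If the boundary of $K$ has a triangulation with $f$ simplices, then there are an addition program of cost $O(fn\log^{d+1}n)$ and a cover of size $O(fn\log^{d+1}n)$.*

**Proof.** Join the simplices to the origin. This partitions $K$ into $O(f)$ relatively open simplices. Each is described by $d+1$ barycentric coordinates being zero or positive. Hence its translates are orthogonal ranges with respect to $d+1$ fixed linear forms. Use one range tree for each piece. □

A $k$-facet polytope has such a triangulation with $f=O(k^{\lfloor d/2\rfloor})$, by the Upper Bound Theorem and bottom-vertex triangulation [18]. For fuzzy neighborhoods, let $K$ be the convex hull of a maximal symmetric $\sqrt\epsilon$-separated subset of the unit sphere. It contains the ball of radius $1-\epsilon/2$, and its facets have diameter $O(\sqrt\epsilon)$. Thus each vertex shares a facet with $O(1)$ others, and $f=O((1/\epsilon)^{(d-1)/2})$.

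Each of our examples consists of two disjoint sets $P$ and $Q$, and we examine only the sets $N(q)\cap P$ for $q\in Q$. A cover restricts to a cover of these pairs. Given a program, trace back the steps that produce $N(q)$, intersect every set with $P$, and suppress the unions with an empty operand. The result is a binary tree $T_q$ whose leaves are the points of $N(q)\cap P$. The cost is at least the number of distinct sets that occur as internal nodes of these trees.

An example on $n_0$ points extends to any $n\ge n_0$. Take $\lfloor n/n_0\rfloor$ distant copies and add isolated points. No useful step or biclique meets two copies, so the lower bounds add up.

The difficulty with balls is that two of them share many points, so one partial sum can serve many queries. We therefore look only at points near the boundary of a query. Our first idea is that a subset of a random point set cannot lie inside many balls while having many points near the boundary of each. To prove this, we show that any counterexample contains a much smaller one. Our second idea is that disjointness forces many nodes of $T_q$ to have an $\Omega(\epsilon)$ fraction of their points near the boundary.

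Several ingredients are borrowed. The role of disjointness in on-line bounds was identified in [2]. Fourier decay of the sphere is a classical tool for distance problems [14], and finite differences are used in discrepancy theory [10]. Describing a function by a small sample before taking a union bound is Maurey's empirical method (see, e.g., [19]).

## 3. The Euclidean and Fuzzy Distance Functions

Fix $d\geq2$ and a constant $0<\gamma\le1/10$, and let
$$m=\lceil(1/\epsilon)^{(d+1)/2}\rceil,\qquad s=m^\gamma .$$
We assume that $\epsilon$ is sufficiently small. Hidden constants may depend on $d$ and $\gamma$. We say that a point $y$ *encloses* a set $A$ if $|p-y|\le1+\epsilon$ for all $p\in A$. In that case, a point $p\in A$ is *outer* for $y$ if $|p-y|>1-2\epsilon$.

### 3.1. *A Test Function*

For $0\le j\le d$, let $R_j$ be the shell $1+(3j-2)\epsilon<|x|\le1+(3j+1)\epsilon$, and define
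$$\psi=\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{R_j}.$$

**Lemma 2.** *Every bounded measurable set $Y$ satisfies $\|\psi*\mathbf 1_Y\|_2^2=O(\mathrm{vol}(Y)/m^2)$.*

**Proof.** Let $\sigma$ be the surface measure of the unit sphere. The Fourier transform of a smooth function times $\sigma$ is $O((1+|\xi|)^{-(d-1)/2})$ [20, Chapter VIII]. In particular, this bound holds for each partial derivative of $\hat\sigma$.

Fix $\xi$, and put $\lambda=1+|\xi|$ and $F(r)=r^{d-1}\hat\sigma(r\xi)$. Then $|F^{(i)}(r)|=O(\lambda^{i-(d-1)/2})$ for $1/2\le r\le2$ and $0\le i\le d$. In polar coordinates,
$$\hat\psi(\xi)=\int_{1-2\epsilon}^{1+\epsilon}\sum_{j=0}^d(-1)^j\binom djF(r+3j\epsilon)\,dr .$$
The integrand is a $d$-th difference, so it is both $O(\max|F|)$ and $O(\epsilon^d\max|F^{(d)}|)$. Therefore
$$|\hat\psi(\xi)|=O\big(\epsilon\lambda^{-(d-1)/2}\min\{1,(\epsilon\lambda)^d\}\big)=O(\epsilon^{(d+1)/2})=O(1/m).$$
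Plancherel's theorem completes the proof. □

### 3.2. *Subsets of a Random Point Set*

Let $P$ consist of $m$ independent uniform points in the ball of radius $2$ about the origin. For $A\subseteq P$ and $\alpha,\beta>0$, define
$$g_A(y)=\sum_{p\in A}\psi(p-y),\qquad w_A(y)=\sum_{p\in A}|\psi(p-y)|,$$
$$Y(A;\alpha,\beta)=\{y\in\mathbb{R}^d: g_A(y)\ge\alpha,\ w_A(y)\le\beta\}.$$
If $y$ encloses $A$, then $g_A(y)$ and $w_A(y)$ both equal the number of outer points.

For a bounded set $Y$ and an integer $1\le t\le m$, let $X_t(Y)$ be the union of those sets $\{\psi*\mathbf 1_Y>\theta\}$, $\theta>0$, whose volume is at most $t/m$. These sets are nested, so $\mathrm{vol}(X_t(Y))\le t/m$.

We claim that, with probability $1-o(1)$,
$$|P\cap X_t(Y(A';\alpha,\beta))|=O((t+|A'|)\log m)\quad\text{for all }A'\subseteq P,\ \alpha,\ \beta,\ t. \tag{1}$$
The functions $g_{A'}$ and $w_{A'}$ take integer values of size $O(m)$, so only $O(m^3)$ triples $(\alpha,\beta,t)$ matter. Fix a triple and the indices of the $j$ points of $A'$, and condition on those points. The set in (1) is then fixed, and the number of other points in it is binomial with mean $O(t)$. A binomial variable reaches $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. Take $z=C(t+j)\log m$ for a large constant $C$. A union bound over $j$, the at most $m^j$ index sets, and the triples proves the claim.

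**Lemma 3.** *If $P$ satisfies (1), then $\mathrm{vol}(Y(A;s/2,2s))<|A|/m$ for every nonempty $A\subseteq P$.*

**Proof.** Call a nonempty set $A$ *$c$-bad* if $\mathrm{vol}(Y(A;cs,s/c))\ge|A|/m$. We show that, for any constant $0<c\le1$ and large $m$, a $c$-bad set $A$ has a $(c/16)$-bad subset of size at most $|A|/s^{1/4}$. Starting from $c=1/2$ and repeating $\lceil4/\gamma\rceil+1$ times then gives a nonempty set of size less than one, a contradiction.

Put $a=|A|$. Since $g_A\ge cs$ somewhere, $a\ge cs/2^d$. We first find $A'\subseteq A$ with $|A'|\le2a/\sqrt s$ such that, for every $y$,
$$|\sqrt s\,g_{A'}(y)-g_A(y)|,\ \ |\sqrt s\,w_{A'}(y)-w_A(y)|\ \le\ s^{-1/8}(s+w_A(y)). \tag{2}$$
Keep each point independently with probability $1/\sqrt s$. For fixed $y$, both estimates are unbiased, with terms of size $O(\sqrt s)$ and variance $O(\sqrt s\,w_A(y))$. By Bernstein's inequality, (2) fails with probability $\exp(-\Omega(s^{1/4}))$. The vector $(\psi(p-y))_{p\in A}$ is constant on each cell of an arrangement of $O(m)$ spheres, so only $m^{O(1)}$ points $y$ need to be checked. The size bound holds with probability at least $1/2$ by Markov's inequality. Thus $A'$ exists.

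Let $Y'=Y(A';c\sqrt s/2,\,2\sqrt s/c)$ and $v=\mathrm{vol}(Y')$. From (2),
$$Y(A;cs,s/c)\ \subseteq\ Y'\ \subseteq\ Y(A;cs/4,4s/c). \tag{3}$$
For the second inclusion, (2) first gives $w_A\le4s/c$ on $Y'$, and then the error in $g_A$ is $o(s)$. In particular, $v\ge a/m$.

Put $\phi=\psi*\mathbf 1_{Y'}$, $\theta=csv/(8a)$, and $A_1=\{p\in A:\phi(p)>\theta\}$. By Lemma 2,
$$\mathrm{vol}\{\phi>\theta\}=O\Big(\frac{v}{m^2\theta^2}\Big)=O\Big(\frac{a^2}{m^2s^2v}\Big)=O\Big(\frac a{ms^2}\Big).$$
Hence $A_1\subseteq X_t(Y')$ for $t=\lceil a/\sqrt s\rceil$. By (1), $|A_1|=O(a\log m/\sqrt s)$, which is at most $a/s^{1/4}$.

It remains to show that $A_1$ is bad. By (3), $\sum_{p\in A}\phi(p)=\int_{Y'}g_A\ge csv/4$. The points outside $A_1$ contribute at most $a\theta=csv/8$, so
$$\int_{Y'}g_{A_1}\ge csv/8 .$$
On $Y'$ we have $g_{A_1}\le w_{A_1}\le w_A\le4s/c$. Consequently $g_{A_1}\ge cs/16$ on a part of $Y'$ of volume at least $c^2v/64$. This volume is positive and is at least $|A_1|/m$. Thus $A_1$ is nonempty and $(c/16)$-bad. □

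We now add the queries.

**Lemma 4.** *There are disjoint sets $P$ and $Q$ of $m$ points each, and a number $\rho=\Theta(\epsilon)$, with the following properties.*

*(i) Each $q\in Q$ has at least $2\rho m$ points of $P$ at distance strictly between $1-2\epsilon$ and $1-\epsilon$.*

*(ii) For every $A\subseteq P$ and $u\ge4s$, only $O(|A|s\log m/u)$ points of $Q$ enclose $A$ with at least $u$ outer points.*

**Proof.** Choose $P$ as above, and let $Q$ consist of $m$ independent uniform points in the unit ball. Each count in (i) has mean $\Theta(\epsilon m)=\Omega(m^{1/3})$. By Chernoff's bound, (i) holds with probability $1-o(1)$ for a suitable $\rho$.

Suppose that $P$ satisfies (1). Let $Z(A)$ be the set of all $y$ that enclose $A$ with at least $s$ outer points. Split $A$ recursively into halves. For $y\in Z(A)$, move to the half with more outer points as long as their number exceeds $2s$. We stop at a part $A''$ with between $s$ and $2s$ outer points, and so $y\in Y(A'';s/2,2s)$. The parts have total size $O(|A|\log m)$. Lemma 3 therefore gives
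$$\mathrm{vol}(Z(A))=O(|A|\log m/m).$$
The set $Q$ is independent of $P$, and $P$ has at most $m^j$ subsets of size $j$. The binomial tail bound used for (1) shows that, with probability $1-o(1)$,
$$|Q\cap Z(A)|=O(|A|\log m)\quad\text{for all }A\subseteq P. \tag{4}$$

Fix $P$ and $Q$ satisfying (i) and (4). Let $B$ be the set of queries counted in (ii). Form $A^*$ by keeping each point of $A$ with probability $4s/u$. For $q\in B$, the expected number of outer points in $A^*$ is at least $4s$. By Chebyshev's inequality, $q\in Z(A^*)$ with probability at least $1/2$. Taking expectations in (4), we get $|B|/2=O(\mathrm E|A^*|\log m)=O(|A|s\log m/u)$. □

### 3.3. *Counting Additions and Bicliques*

Take $P$ and $Q$ from Lemma 4, with any choice of fuzzy neighborhoods. Each $q\in Q$ encloses every subset of $N(q)\cap P$, and this set has at least $2\rho m$ outer points.

**Lemma 5.** *Every addition program for this input has cost $\Omega(m^2\epsilon^2/(s^2\log m))$. Every cover has size $\Omega(m^2\epsilon/(s\log^2m))$.*

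**Proof.** For a node $A$ of $T_q$, let $u_q(A)$ be its number of outer points. Call the node *poor* if $u_q(A)<\rho|A|$. The maximal poor nodes are disjoint subsets of $P$, so together they contain at most $\rho m$ outer points. Hence at least $\rho m$ outer points have no poor ancestor.

Assign each of these points to its lowest ancestor $A$ with $u_q(A)\ge4s$. Such an ancestor exists because $2\rho m\ge4s$, and it is an internal node. A point assigned to $A$ lies in a child with fewer than $4s$ outer points, so fewer than $8s$ points are assigned to $A$. It follows that $T_q$ has at least $\rho m/(8s)$ internal nodes with
$$u_q(A)\ge\max\{4s,\rho|A|\}.$$
By Lemma 4(ii), one set $A$ plays this role for only $O(s\log m/\rho)$ queries. Summing over the $m$ queries, we find $\Omega(m^2\rho^2/(s^2\log m))$ distinct internal nodes.

Now consider a biclique $(A,B)$ with $A\subseteq P$ and $B\subseteq Q$. Count the pairs $(p,q)\in A\times B$ in which $p$ is outer for $q$. The queries with fewer than $4s$ outer points contribute at most $4s|B|$. For $u\ge4s$, those with between $u$ and $2u$ outer points contribute $O(|A|s\log m)$, by Lemma 4(ii). The total is $O((|A|+|B|)s\log^2m)$. At least $2\rho m^2$ such pairs must be covered. □

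### 3.4. *The Final Lower Bounds*

Given $\nu$, choose $\gamma$ small enough and take distant copies of the example. Euclidean neighborhoods are valid fuzzy neighborhoods for every $\epsilon$, so for them we may use $\epsilon=\lfloor n/2\rfloor^{-2/(d+1)}$. Together with Lemma 1, this proves our main result.

**Theorem 1.** *Fix $d\ge2$ and $\nu>0$. Let $\epsilon$ be sufficiently small, and let $n\ge2\lceil(1/\epsilon)^{(d+1)/2}\rceil$.*

*(1) Some set of $n$ points in $\mathbb{R}^d$ requires, for every choice of $\epsilon$-fuzzy neighborhoods, addition programs of cost $\Omega(n(1/\epsilon)^{(d-3)/2-\nu})$ and covers of size $\Omega(n(1/\epsilon)^{(d-1)/2-\nu})$.*

*(2) Every set of $n$ points has $\epsilon$-fuzzy neighborhoods for which both quantities are $O(n(1/\epsilon)^{(d-1)/2}\log^{d+1}n)$.*

*(3) For the Euclidean metric, some set of $n$ points requires addition programs of cost $\Omega(n^{2-4/(d+1)-\nu})$.*

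The bounds on additions are nontrivial for $d\ge4$. Part (1) applies to every convex body lying between the balls of radii $1-\epsilon$ and $1+\epsilon$. It therefore limits the polytope approach suggested in [11], whichever polytope is used. By the standard lifting of balls to half-spaces, part (3) also shows that $n$ off-line half-space queries on $n$ points in $\mathbb{R}^D$, $D\geq5$, need $\Omega(n^{2-4/D-\nu})$ additions.

## 4. Polygonal and Polyhedral Distance Functions

This section gives explicit examples for polytopes. They are higher-dimensional versions of Elekes's grid of points and lines [12]. Let $h=\lfloor d/2\rfloor$, and write $[r]=\{1,\dots,r\}$. We work in $\mathbb{R}^{2h}$. For odd $d$, multiply the polytope by $[-1,1]$ and give all points last coordinate zero.

Let $\Pi$ be a convex polygon with the origin in its interior. If its lower boundary has an edge of slope $a$, denote the midpoint of that edge by $z_a$. We encode a tuple $(t,y_1,\dots,y_h)$ as a point $p$, and a tuple $(a_1,b_1,\dots,a_h,b_h)$ as a point $q$, with planar components
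$$p_i=\eta\,(t,y_i),\qquad q_i=\eta\,(0,b_i)-z_{a_i}.$$
Then $p_i-q_i=z_{a_i}+\eta(t,y_i-b_i)$. For finitely many tuples and small enough $\eta>0$, it follows that
$$p-q\in\Pi^h\iff e_i(p,q):=y_i-a_it-b_i\ge0\ \text{ for all }i. \tag{5}$$

### 4.1. *Products of Regular Polygons*

Let $\Pi$ be a regular $k$-gon, $k\ge8$. Its lower boundary has a set $E$ of $\lfloor k/8\rfloor$ slopes in $[0,1]$, any two of which differ by at least $2\pi/k$. Put $L=|E|^h$. Let $P$ encode all tuples with $t\in\{k,2k,\dots,Lk\}$ and $y_i\in[2kL]$. Let $Q$ encode all tuples with $a_i\in E$ and $b_i\in[kL]$. Both sets have size $\Theta(k^{h^2+2h})$.

Call $(p,q)$ *tight* if $0\le e_i(p,q)<1$ for all $i$. Each query has exactly one tight pair for each value of $t$, so there are $L|Q|$ tight pairs.

**Lemma 6.** *A biclique $(A,B)$ with $A\subseteq P$ and $B\subseteq Q$ contains at most $|A|+2|B|$ tight pairs.*

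**Proof.** Let $(p,q)$ and $(p',q')$ be tight pairs in the biclique with $t<t'$. By (5),
$$0\le e_i(p,q')+e_i(p',q)=e_i(p,q)+e_i(p',q')-(t'-t)(a_i-a_i').$$
If $a_i>a_i'$, the right side is less than $2-2\pi$. Thus $a_i\le a_i'$ for all $i$.

For each $q\in B$, discard its tight pairs in the biclique with the smallest and largest $t$. Suppose that $(p,q)$ remains and that $(p,q')$ is tight, with $q'\in B$. Comparing $(p,q')$ with the two discarded pairs of $q$ gives $a_i\le a_i'\le a_i$ for all $i$. Tightness and integrality then give $b_i=b_i'$, so $q=q'$. Hence at most $|A|$ pairs remain. □

Every cover of this example therefore has size at least $L|Q|/2$.

### 4.2. *Neighborhoods That Are Lines*

To bound additions, we use one factor of the product to make the neighborhoods thin. Let $h\ge2$ and $L=k^{h-1}$. Let $\Pi$ be the convex hull of the points $\pm(x,x^2/2-H)$, where $x\in\mathbb{Z}+\frac12$, $|x|\le hk$, and $H=(hk)^2$. It has a lower edge of each integer slope $a$ with $|a|<hk$, and $z_a$ has abscissa $a$.

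Take all tuples with $t\in[L]$ and, for $i<h$, with $y_i\in[2kL]$, $a_i\in[k]$, and $b_i\in[kL]$. Define the last entries by
$$\sum_{i=1}^hy_i=\sum_{i=1}^ha_i=\sum_{i=1}^hb_i=0 .$$
Then $|P|$ and $|Q|$ are $\Theta(k^{h^2-1})$.

The values $e_i(p,q)$ now sum to zero, so (5) holds only when all of them vanish. Thus $N(q)\cap P$ consists of $L$ points on a line, and different queries give different lines. Each tree $T_q$ has $L-1$ internal nodes. Each such node has at least two points, and so belongs to no other tree. Hence every program costs at least $(L-1)|Q|$. (This last step is Nechiporuk's argument; see [16].)

We can also trim the polytope so that Lemma 1 matches this bound. Let
$$K=\Pi^h\cap\{|x_1+\dots+x_h|\le1/4\},$$
where $x_i$ is the abscissa in the $i$-th factor. For each difference $p-q$ this sum is $h\eta t$, so for small $\eta$ the sets $N(q)\cap P$ are unchanged. The two new hyperplanes avoid the vertices of $\Pi^h$, so $K$ is simple. A vertex of $K$ is a vertex of $\Pi$ in at least $h-1$ factors, and its abscissas sum to $0$ or $\pm1/4$. This leaves $O(1)$ choices in the remaining factor. Therefore $K$ has $O(k^{h-1})$ vertices, and the barycentric subdivision of its boundary has $O(k^{h-1})$ simplices.

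### 4.3. *The Resulting Bounds*

Taking distant copies and applying Lemma 1, we obtain the following.

**Theorem 2.** *Fix $d\ge2$, and let $h=\lfloor d/2\rfloor$, $k\ge8$, and $n\ge Ck^{h^2+2h}$ for a suitable constant $C=C(d)$.*

*(1) For the product of $h$ regular $k$-gons (and a segment if $d$ is odd), some set of $n$ points requires covers of size $\Omega(k^hn)$. For every polytope with $O(k)$ facets, size $O(k^hn\log^{d+1}n)$ suffices.*

*(2) If $d\ge4$, there is a centrally symmetric polytope with $O(k)$ facets for which the worst-case cost of an optimal addition program is $\Omega(k^{h-1}n)$ and $O(k^{h-1}n\log^{d+1}n)$.*

In particular, the regular $k$-gon in the plane needs covers of size $\Omega(kn)$ once $n\ge Ck^3$.

## 5. A Reduction from 3SUM in the Plane

We finally consider arbitrary word RAM algorithms for the clustering problem itself. By the range trees of Lemma 1, the bound $O(kn\,\mathrm{polylog}(n))$ does not need the polygon to be regular. We show that the vertices of an irregular polygon can store part of a 3SUM instance.

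In *Convolution-3SUM*, we are given integers $a_i,b_i,c_i\in[-U,U]$ for $0\le i<N$, where $U=N^{O(1)}$. The question is whether $a_i+b_j=c_{i+j}$ for some $i$ and $j$. There is a randomized reduction from 3SUM to this problem with logarithmic overhead [17]. For indices out of range, set $a_i=b_i=4U$ and $c_i=-4U$. This creates no new solution.

Our construction perturbs Valtr's lattice of translated parabolas [21]. Let $r=\lceil N^{1/3}\rceil$ and $\eta=1/(40U)$. For each integer $0\le z<2r^2$, build the following weighted instance with $\tau=2$.

(1) For integers $|l|\le2r$, put $i(l)=l-rl^2+rz$. The polygon has the vertices $\pm(l,\,10r^2-l^2+\eta a_{i(l)})$. It is convex, since each perturbation is at most $1/10$.

(2) For integers $0\le x<r$ and $0\le y<r^2$, place a *query* of weight $0$ at $(x,\,y+\eta b_j)$, where $j=x+ry$.

(3) For integers $0\le x'<2r$ and $|y'|<r^2$, place a *pair* of points at $(x',\,10r^2+y'+\eta(c_{j'}\mp\frac12))$, where $j'=x'+ry'+rz$. The lower point has weight $2$ and the upper point has weight $-2$.

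All points from Step 3 are neighbors of one another. Their totals are zero, so none of them is dense.

Consider a query and a pair, and let $l=x'-x$. Only the upper boundary of the polygon matters. The lower and upper points, respectively, are neighbors of the query exactly when
$$y'-y+l^2\le\eta\,(a_{i(l)}+b_j-c_{j'}\pm\tfrac12).$$
The left side is an integer, and the right side has absolute value less than one. So the pair contributes $2$ if $y'=y-l^2$ and $a_{i(l)}+b_j=c_{j'}$, and contributes $0$ otherwise. When $y'=y-l^2$, we have $j'=i(l)+j$. A dense query therefore gives a solution.

Conversely, let $(i,j)$ be a solution. Put $l=i\bmod r$ and $z=(i-l)/r+l^2$, so that $i(l)=i$. In this instance, the query of index $j$ receives $2$ from the pair with $(x',y')=(x+l,y-l^2)$, and hence is dense.

Thus a solution exists if and only if some instance has a cluster. There are $O(N^{2/3})$ instances, each with $n=\Theta(N)$ and $k=\Theta(N^{1/3})$.

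**Theorem 3.** *Let $\alpha\ge0$. Suppose that planar DBC with signed weights can be solved in $O(k^\alpha n\,\mathrm{polylog}(n))$ time, when the unit ball is a centrally symmetric convex $k$-gon given in the input and all numbers have $O(\log n)$ bits. Then 3SUM on $N$ integers of polynomial size can be solved in $O(N^{(5+\alpha)/3}\mathrm{polylog}(N))$ expected time.*

Since 3SUM is now known to be truly subquadratic [1], this does not show that $\alpha=1$ is optimal. However, any $\alpha\le3/4$ would improve on $O(N^{1.921})$ [22], the best bound we found in the literature. Removing the factor $k$ altogether would give the exponent $5/3$.
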